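# Root-n Inference for the Optimal Value in High-Dimensional Q-Learning at Nearly Linear Sparsity Without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhu, Zeng, and Song (2019) proved asymptotic normality of a thresholded Q-learning estimator of the optimal value. Their theorem covers two stages and $o(n^{1/4})$ active variables, and its centering contains an unknown bias. We construct a polynomial-time estimator that covers any fixed number of stages and $n^{1-\epsilon}$ active variables, for any $\epsilon>0$. Our main finding is that the minimum-signal condition used for variable selection can also remove the bias. It suffices that a fixed fraction of the tailoring variables be conditionally independent given some latent variable, and that they either have bounded densities or number much more than $\sqrt n$. The resulting Wald interval is asymptotically exact and has length of order $n^{-1/2}$. Nonrespondents are allowed, and no margin or smoothness condition is placed on the treatment effect. Pairwise independence does not suffice. For arbitrarily dependent covariates, we find the sharp sparsity exponent $\alpha/(1+\alpha)$ under a weakened margin condition of order $\alpha$.

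**KEYWORDS:** Bias reduction; Dynamic treatment regime; Minimum signal; Nonregularity; Q-learning

## 1. Introduction

Care for a chronic disease involves a series of decisions, each informed by the patient's history. A dynamic treatment regime formalizes these decisions. The optimal value, the largest mean outcome that any regime achieves, measures what personalization can offer. Q-learning estimates it by regressions fitted backward from the last stage.

Inference faces two obstacles. The regressions may involve many variables, and the value is not differentiable when some patients, the nonrespondents, have zero treatment effect (Hirano and Porter 2012). Zhu, Zeng, and Song (2019), hereafter ZZS, addressed both by combining penalization with the hard threshold of Moodie and Richardson (2010). Their Theorem 4 gives a normal limit under a minimum-signal condition, with $o(n^{1/4})$ active variables. Its centering contains unknown bias terms, and the theorem does not show that these can be estimated with error $o_P(n^{-1/2})$.

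Other methods control the bias through a margin condition, which limits the probability of small nonzero effects. Luedtke and van der Laan (2016) and Shi, Lu, and Song (2020) require the estimated rule to lose only $o(n^{-1/2})$ in value. With $k$ tailoring coefficients and an effect density that is positive at zero, that loss is typically of order $k/n$, so these methods stop at $k=o(\sqrt n)$. In the same setting, the softmax estimator of Whitehouse et al. (2026, Theorem 3.3) needs regression error $o_P(n^{-3/8})$, which corresponds to $o(n^{1/4})$ variables. Cheng, Chen, and Wang (2026, Theorem 3.1) treat richer outcomes and actions, again with sparsity below $n^{1/4}$. Kong, Valiant, and Brunskill (2020) showed that a one-stage Gaussian optimal value can be estimated before the rule can be learned, but did not obtain root-$n$ intervals.

In this article, we raise the admissible sparsity to $n^{1-\epsilon}$ and eliminate the bias from the limit. The regression error may then be as large as $n^{-\epsilon/2}$. The argument rests on a comparison of two scales. An individual's treatment effect is estimated with error about $\sqrt{k/n}$. If the nonzero coefficients have size at least $d$, independent variation in the tailoring variables smooths the distribution of that effect at scale $d\sqrt k$. Variable selection already requires $d\gg n^{-1/2}$, so the second scale exceeds the first. A suitably designed threshold placed between them has negligible bias.

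Several ingredients are borrowed. Our threshold is a signed mixture of soft thresholds (compare Chakraborty, Murphy, and Strecher 2010), weighted by the classical device of Richardson extrapolation or higher-order kernels. The Taylor correction from independent subsamples is that of Koltchinskii and Li (2023). Related corrections appear in Zhou, Li, and Zhang (2021), who also treat nonsmooth functionals, and in Chang and Kuchibhotla (2026). Those works concern known functionals, whereas ours depends on the unknown covariate law and is nested across stages. Selection follows Zhang (2013), and the final correction has the recursive form of Chernozhukov et al. (2022). The Fourier bound uses the method of Esseen (1966); see also El Karoui and Jiao (2009). The lower bound uses moment matching (Cai and Low 2011), which Koch et al. (2026) and Meisami (2026) parallel for other optimal values.

Section 2 describes the procedure. Section 3 studies selection and bias. Section 4 gives the main theorem and the lower bound, and Section 5 discusses limitations. All proofs are in the Appendix.

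## 2. Bias-Corrected High-Dimensional Q-Learning

We observe $n$ independent copies of $W=(O_1,A_1,R_1,\dots,O_T,A_T,R_T)$, where $T$ is fixed and $A_t\in\{-1,1\}$. The law of $W$ may depend on $n$. Let $H_t\in\mathbb R^{p_t}$ encode the history before treatment $t$, and put $Z_t=(H_t^\top,A_tH_t^\top)^\top$. With $Q^*_{T+1}=0$ and $\theta_t=(\beta_t^\top,\psi_t^\top)^\top$, the linear Q-model is

$$R_t+Q^*_{t+1}=Z_t^\top\theta_t+\varepsilon_t,\qquad E(\varepsilon_t\mid Z_t)=0,\qquad Q_t^*=H_t^\top\beta_t+|\tau_t|,\qquad \tau_t=H_t^\top\psi_t. \tag{1}$$

The target is $V=EQ_1^*$, the optimal value in a sequentially randomized study.

Let $S_t$ be the support of $\theta_t$, and let $k_t$ be the number of nonzero entries of $\psi_t$. Put $s=\max(1,|S_1|,\dots,|S_T|)$ and $p=\max(n,2p_1,\dots,2p_T)$. Let $d$ be the smallest absolute value of a nonzero coefficient.

The active part of $Z_t$ is $X_t=(H_{t,M}^\top,A_tH_{t,I}^\top)^\top$, and we call the entries of $H_{t,I}$ the *tailoring variables*. Zero coefficients are dropped when multiplying $X_t$. Set $Z_0=X_0=1$. We write $P$ for integration over a new trajectory with the sample held fixed, and $\Sigma_t=PX_tX_t^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $|\cdot|_1$ the $\ell_1$ norm, and $\|\cdot\|_q$ the $L^q$ norm.

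Fix $\eta\in(0,1/6)$ and an integer $m\ge1/\eta$. Choose an infinitely differentiable $K$, supported on $[1,2]$, with

$$\int K(u)\,du=1,\qquad \int u^jK(u)\,du=0\quad(1\le j\le m).$$

A smooth bump times a suitable polynomial has these properties. Define

$$h_t=n^\eta\sqrt{\max(k_t,1)/n},\qquad g_t(x)=\int K(u)\,(|x|-h_tu)_+\,du.$$

Like a hard threshold, $g_t$ vanishes on $[-h_t,h_t]$ and equals $|x|$ when $|x|\ge2h_t$. Since $g_t''(x)=K(|x|/h_t)/h_t$,

$$\big|g_t(x)-|x|\big|\le Ch_t,\qquad |g_t^{(j)}(x)|\le Ch_t^{1-j}\quad(1\le j\le m+1). \tag{2}$$

Put $q_t(\theta)=H_{t,M}^\top\beta+g_t(H_{t,I}^\top\psi)$. Starting from $\hat q_{T+1}=0$, we proceed backward in $t$.

**Step 1 (selection).** Compute $\hat q_{t+1}$ from half of the sample, and let $\mathbb P_N$ be the empirical measure of the other half. Set $F_0=\emptyset$. For $l=1,\dots,m$, let $\vartheta^{[l]}$ minimize

$$\tfrac12\mathbb P_N(R_t+\hat q_{t+1}-Z_t^\top\vartheta)^2+\lambda\sum_{j\notin F_{l-1}}|\vartheta_j|,$$

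and put $F_l=\{j:|\vartheta^{[l]}_j|>n^\eta\lambda\}$. Select $\hat S_t=F_m$. All later computations, including that of $h_t$, use $\hat S_t$ in place of $S_t$.

**Step 2 (regression).** Take $m+1$ disjoint folds with empirical measures $\mathbb P_{(0)},\dots,\mathbb P_{(m)}$, and a version of $\hat q_{t+1}$ computed from other folds. Let $\hat\Omega_t=(\mathbb P_{(0)}X_tX_t^\top+I/n)^{-1}$ and $\theta^{[0]}=0$. Iterate

$$\theta^{[l]}=\theta^{[l-1]}+\hat\Omega_t\,\mathbb P_{(l)}\{X_t(R_t+\hat q_{t+1}-X_t^\top\theta^{[l-1]})\},$$

and return $\hat\theta_t=\theta^{[m]}$.

**Step 3 (pseudo-outcome).** Run Step 2 on $m+1$ disjoint sets of folds to obtain $\hat\theta_t^{(0)},\dots,\hat\theta_t^{(m)}$. With $\hat\tau^{(l)}=H_{t,I}^\top\hat\psi_t^{(l)}$, set

$$\hat q_t=H_{t,M}^\top\hat\beta_t^{(1)}+\sum_{j=0}^m\frac{g_t^{(j)}(\hat\tau^{(0)})}{j!}\prod_{l=1}^j(\hat\tau^{(l)}-\hat\tau^{(0)}). \tag{3}$$

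The recursion between Steps 2 and 3 uses a number of folds that depends only on $m$ and $T$. We take every fold to have size proportional to $n$. Step 1 is run once per stage, and its data may be reused.

## 3. Theoretical Properties

Limits are taken along arbitrary sequences of laws satisfying the stated conditions with fixed constants. The conclusions are therefore uniform over the corresponding classes. We assume the following at each stage.

**(A1)** The eigenvalues of $\Sigma_t$ lie in $[1/C,C]$, $\|\theta_t\|\le C$, and $E(\varepsilon_t^2\mid Z_t)\le C$. For every $q$, the $L^q$ norms of $\varepsilon_t$ and of each coordinate of $X_t$ are at most $C_q$.

**(A2)** $\lambda\ge n^\eta\sqrt{(\log p)/n}$ and $d\ge n^{2\eta}\lambda$.

**(A3)** With probability tending to one, the matrix $\mathbb P_NZ_tZ_t^\top$ of Step 1 has diagonal entries at most $C$, and $\mathbb P_N(Z_t^\top v)^2\ge\|v\|^2/C$ whenever $|v_{J^c}|_1\le2|v_J|_1$ for some $J$ with $|J|\le2s$.

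*Remark 1.* There is no separate sparsity condition. Since $|S_t|d^2\le\|\theta_t\|^2$, Conditions A1 and A2 imply $|S_t|\log p\le Cn^{1-6\eta}$, and they permit this order. The constant $\eta$ may be arbitrarily small. Condition A3 is the usual restricted eigenvalue condition; Rudelson and Zhou (2013) verify it for well-conditioned bounded or sub-Gaussian designs.

To describe the bias, apply the threshold in the population. Put $q_{T+1}=0$ and define

$$\bar\theta_t=\Sigma_t^{-1}P\{X_t(R_t+q_{t+1})\},\qquad q_t=q_t(\bar\theta_t),\qquad \bar V=Pq_1,$$

$$B_t=\big\|E\{g_t(\tau_t)-|\tau_t|\mid Z_{t-1}\}\big\|_2,\qquad B=\sum_tB_t.$$

Lemma 2 shows that $|\bar V-V|\le CB$. The next condition is needed only for intermediate results, and holds automatically in the main theorem.

**(A4)** Either $\sqrt s\,B\le C$, or $\|u^\top X_t\|_q\le C_q$ for all $t$, all $q$, and all unit vectors $u$.

**Theorem 1.** *Under Conditions A1–A4, if $B=o(\lambda)$, then $\Pr(\hat S_t=S_t\text{ for all }t)\to1$.*

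We next give conditions under which the bias at stage $t$ is negligible. The first two use the following property.

**(I)** There is a $\sigma$-field $\mathcal L\supset\sigma(Z_{t-1})$, possibly involving unobserved variables, such that almost every conditional law given $\mathcal L$ is of one of two types. In the first, $\tau_t=0$. In the second, the tailoring variables are independent, and at least $k_t/C$ of them have variance at least $1/C$ and third absolute central moment at most $C$.

The remaining tailoring variables may be $\mathcal L$-measurable, so their dependence is unrestricted. The procedure does not use $\mathcal L$.

**(B1)** Property I holds, and the variables singled out there have conditional densities bounded by $C$.

**(B2)** Property I holds, and $k_t/\sqrt n\to\infty$.

**(B3)** For some $\alpha\in(0,m]$, we have $k_t\le n^{\alpha/(1+\alpha)-3\eta}$, and there are functions $b_j$ such that

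$$\Big\|E\{(u-|\tau_t|)_+\mid Z_{t-1}\}-\sum_{j=1}^{\lceil\alpha\rceil}b_j(Z_{t-1})u^j\Big\|_2\le Cu^{1+\alpha},\qquad0<u\le1. \tag{4}$$

*Remark 2.* Condition B1 holds if a fixed fraction of the tailoring variables is jointly Gaussian with covariance at least $I/C$, given the others and $Z_{t-1}$. Indeed, such a vector contains an independent $N(0,I/C)$ summand. It also covers factor models with independent errors of bounded density and bounded third moments. Condition B2 allows purely discrete variables. An example is a genotype sequence that, given $Z_{t-1}$, is a Markov chain with transition probabilities bounded below; one conditions on alternate sites. In each case, the first type of law in Property I adds a class of nonrespondents.

*Remark 3.* Condition B3 allows any dependence. The margin condition $\Pr(0<|\tau_t|\le u\mid Z_{t-1})\le Cu^\alpha$ implies (4), with $b_1=\Pr(\tau_t=0\mid Z_{t-1})$ and all other $b_j=0$. That margin condition fails for $\alpha>1$ when the effect has positive density at zero. In contrast, Taylor's theorem gives (4) for $\alpha>1$ whenever $|\tau_t|$ has a conditional density on $(0,1]$ with bounded Hölder norm of order $\alpha-1$, whatever its atom at zero.

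**Theorem 2.** *Assume Conditions A1 and A2.*

*(i) Under Property I, $B_t\le C\min(k_t^{-1},n^{\eta-1/2})$.*

*(ii) Under any one of Conditions B1–B3, $B_t=o(n^{-1/2})$.*

## 4. Optimal Value Estimation

Let $\nabla q_t$ be the gradient of $q_t(\theta)$ at $\bar\theta_t$. Define

$$\Gamma_t=P(X_{t-1}\nabla q_t^\top),\qquad a_0=1,\qquad a_t=\Sigma_t^{-1}\Gamma_t^\top a_{t-1},$$

$$e_t=R_t+q_{t+1}-X_t^\top\bar\theta_t,\qquad f=q_1+\sum_{t=1}^Ta_t^\top X_te_t,\qquad \sigma_n^2=\operatorname{var}(f).$$

From one half of the sample, compute $\hat q_1,\dots,\hat q_T$ on disjoint sets of folds. On further folds of that half, compute new versions of $\hat\Omega_t$ and new Step 2 estimators $\tilde\theta_t$. Let $\hat\Gamma_t$ be the average of $X_{t-1}\nabla q_t(\tilde\theta_t)^\top$ over one more fold. Put $\hat a_0=1$, $\hat a_t=\hat\Omega_t\hat\Gamma_t^\top\hat a_{t-1}$, and

$$\hat f=\hat q_1+\sum_{t=1}^T\hat a_t^\top X_t\big(R_t+\hat q_{t+1}-X_t^\top\hat\theta_t^{(1)}\big),$$

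where $\hat\theta_t^{(1)}$ is the estimator numbered 1 in $\hat q_t$. Evaluate $\hat f$ on the other half, and then exchange the halves. Let $\hat V$ and $\hat\sigma^2$ be the mean and variance of the resulting $n$ numbers.

Our first result corresponds directly to Theorem 4 of ZZS, with the bias left in the centering. It uses none of Conditions B1–B3.

**Theorem 3.** *Assume Conditions A1, A2, and A4, and suppose that the supports are selected correctly with probability tending to one, by any method. Then*

$$\hat V-\bar V=(\mathbb P_n-P)f+O_P(n^{-1/2-\eta/2}).$$

*If also $\sigma_n\ge1/C$, then $\hat\sigma/\sigma_n\to1$ in probability and $\sqrt n(\hat V-\bar V)/\hat\sigma\xrightarrow{\mathcal D}N(0,1)$.*

Let $\sigma_{0n}$ be defined like $\sigma_n$, with $g_t(x)$ replaced by $|x|$ and $g_t'$ by the sign function, where $\operatorname{sgn}(0)=0$. It corresponds to least-squares Q-learning by an oracle who knows the supports and the sign of every treatment effect. For $T=2$, $\sigma_{0n}^2$ has the form of the variance in ZZS, with scores $X_t\varepsilon_t$. The following is our main result.

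**Theorem 4.** *Assume Conditions A1–A3.*

*(i) Suppose that each stage satisfies one of Conditions B1–B3 and that $\sigma_n\ge1/C$. Then $\sigma_n=O(1)$ and*

$$\frac{\sqrt n\,(\hat V-V)}{\hat\sigma}\xrightarrow{\mathcal D}N(0,1).$$

*Hence $\hat V\pm z_{a/2}\hat\sigma/\sqrt n$ has limiting coverage $1-a$ and length $O_P(n^{-1/2})$.*

*(ii) If in addition $\operatorname{ess\,sup}\Pr(0<|\tau_t|\le3h_t\mid Z_{t-1})\to0$ for every $t$, then $\sigma_n-\sigma_{0n}\to0$.*

*(iii) If each stage satisfies only Property I, then $\hat V-V=O_P(n^{\eta-1/2})$, whatever the values of $k_t$.*

*Remark 4.* Under Condition B1 or B2, part (i) allows $s\log p\asymp n^{1-6\eta}$, compared with $s=o(n^{1/4})$ in ZZS, and no bias has to be estimated. The required signal, $n^{3\eta}\sqrt{(\log p)/n}$, does not grow with the sparsity, whereas theirs does. Our conditions are not weaker in every respect. We bound $\|\theta_t\|$ and the covariate moments, we use Condition A3 to obtain a computable selector, and we lose the factor $n^{3\eta}$ in the signal.

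The last theorem shows that some condition like B1–B3 is unavoidable.

**Theorem 5.** *Let $\alpha\ge0$, $\alpha/(1+\alpha)<\nu<1-6\eta$, and $a<1/2$. There are $\zeta>0$ and families of laws $\mathcal P_n$ with the following properties.*

*(i) Their members satisfy Conditions A1–A3, inequality (4) at every stage, $\sigma_n\ge1/C$, and $s=k_1\asymp n^\nu$.*

*(ii) All members of $\mathcal P_n$ have the same supports and covariate law. The nonconstant tailoring variables are pairwise independent random signs.*

*(iii) Every interval $\mathcal I_n$ with $\liminf_n\inf_{\mathcal P_n}\Pr(V\in\mathcal I_n)\ge1-a$ satisfies $\sup_{\mathcal P_n}E|\mathcal I_n|\ge cn^{\zeta-1/2}$ for some $c>0$ and all large $n$.*

*Remark 5.* Since $\eta$ is arbitrary, the exponent $\alpha/(1+\alpha)$ in Condition B3 is sharp. For $\alpha=0$, inequality (4) holds for every law. Thus Conditions A1–A3 alone do not permit root-$n$ intervals at any polynomial sparsity. Taking $\alpha=0$ and $\nu>1/2$, with $\eta$ small, shows that independence in Condition B2 cannot be weakened to pairwise independence.

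## 5. Discussion

A minimum-signal condition is usually imposed only to identify the active variables. When the tailoring variables have some independent variation, it also does the work of a margin condition. For discrete covariates, a larger number of active variables even reduces the bias bound.

Three limitations remain. For discrete covariates with $k_t=O(\sqrt n)$, we obtain a normal limit around $V$ only under Condition B3; Property I alone gives the rate in Theorem 4(iii). The boundary in Theorem 5 is sharp in its exponent, but we have not determined logarithmic factors. Finally, the number of folds is a large constant when $\eta$ is small. The results describe what is attainable asymptotically, and we have not studied finite-sample performance.

## Appendix: Proofs

Put $\rho=n^{-\eta}$ and $\delta=\sqrt{s/n}$. By Remark 1 and the choice of $m$,

$$\delta\le C\rho^3,\qquad h_t\le C\rho^2,\qquad \rho^m\le1/n.$$

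We use a moment version of the stochastic domination notation of random matrix theory. Write $\xi\prec b$ if, for every $q\ge1$ and $\epsilon>0$, the $L^q$ norm of $\|\xi\|$ is at most $C_{q,\epsilon}n^\epsilon b$. Expectation is over both the sample and a new trajectory. This relation is preserved by finite sums and products, by conditional expectations, and by maxima of $n$ terms with a common bound.

All estimators below are computed with the true supports. On the event of correct selection they equal the actual estimators, so selection need not be independent of estimation.

### A.1. Preliminary Lemmas

Call a vector $X=X(W)$ *tame* if it has dimension $O(s)$, $\|PXX^\top\|\le C$, and $X\prec\sqrt s$. By Condition A1 and (2), the vectors $X_t$, $H_{t,M}$, $H_{t,I}$, $\nabla q_t$, and the constant 1 are tame. For a finite subset $U$ of the unit ball, put $\ell(U)=\sqrt{\log(e|U|)/n}$.

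**Lemma 1.** *Let $X,Y$ be tame, and let $\mathbb P_N$ be the empirical measure of a fold. Let $w\prec b$ be a scalar function of $W$ and of data outside that fold. Then:*

*(a) $P(wXY^\top)\prec b$.*

*(b) $(\mathbb P_N-P)XY^\top\prec\delta$ and $\mathbb P_N(wXY^\top)\prec b$.*

*(c) $\max_{u\in U}|(\mathbb P_N-P)(w\,u^\top X)|\prec b\,\ell(U)$, uniformly in nonrandom $U$.*

*(d) $\hat\Omega_t-\Sigma_t^{-1}\prec\delta$.*

*Proof.* (a) Split according to whether $|w|\le n^\epsilon b$. By Cauchy–Schwarz, for any $j\ge1$,

$$\|P(wXY^\top)\|\le Cn^\epsilon b+P\big[\|X\|\,\|Y\|\,|w|\,\{|w|/(n^\epsilon b)\}^j\big].$$

The last term is $\prec sbn^{-j\epsilon}$. Take $j\ge1/\epsilon$.

(b) For independent centered symmetric $r\times r$ matrices $M_i$ and $q\ge2$, the matrix moment inequality of Chen, Gittens, and Tropp (2012, Theorem A.1), after symmetrization, gives

$$\Big(E\Big\|\sum_iM_i\Big\|^q\Big)^{1/q}\le C_q\log(er)\Big\{\Big\|\sum_iEM_i^2\Big\|^{1/2}+\big(E\max_i\|M_i\|^q\big)^{1/q}\Big\}.$$

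By stacking the vectors we may assume $X=Y$. Part (a) gives $P(\|X\|^2XX^\top)\prec s$, so $(\mathbb P_N-P)XX^\top\prec\delta+\delta^2$. The second claim follows from $\|\mathbb P_N(wXX^\top)\|\le\max_i|w_i|\,\|\mathbb P_NXX^\top\|$.

(c) Symmetrize conditionally on the outside data, and apply the sub-Gaussian maximal inequality to the random signs. The $L^q$ norm is at most $C_q\ell(U)$ times that of $\max_i|w_i|\,\|\mathbb P_NXX^\top\|^{1/2}$.

(d) We always have $\|\hat\Omega_t\|\le n$. By (b) and Markov's inequality, $\|\hat\Omega_t\|\le C$ outside an event whose probability is smaller than every power of $1/n$. Hence $\hat\Omega_t\prec1$. Now use $\hat\Omega_t-\Sigma_t^{-1}=\hat\Omega_t(\Sigma_t-\hat\Omega_t^{-1})\Sigma_t^{-1}$. ∎

**Lemma 2.** *The quantities $\|\bar\theta_t-\theta_t\|$, $\|E(q_t-Q_t^*\mid Z_{t-1})\|_2$, and $|\bar V-V|$ are at most $CB$. Both $q_t-Q_t^*$ and $e_t-\varepsilon_t$ are $\prec\rho^2+\sqrt sB$. Under Condition A4, both are $\prec1$.*

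*Proof.* Since $g_t$ is Lipschitz,

$$|q_t-q_t(\theta_t)|\le|H_{t,M}^\top(\bar\beta_t-\beta_t)|+C|H_{t,I}^\top(\bar\psi_t-\psi_t)|. \tag{5}$$

Also $q_t(\theta_t)-Q_t^*=g_t(\tau_t)-|\tau_t|$. Therefore

$$\|E(q_t-Q_t^*\mid Z_{t-1})\|_2\le B_t+C\|\bar\theta_t-\theta_t\|.$$

By (1), $\bar\theta_{t-1}-\theta_{t-1}=\Sigma_{t-1}^{-1}P\{X_{t-1}(q_t-Q_t^*)\}$, whose norm is at most a constant times the left side of the last display. Backward induction from $\bar\theta_T=\theta_T$ proves the first claim. The others follow from (2), (5), and

$$e_t-\varepsilon_t=q_{t+1}-Q^*_{t+1}-X_t^\top(\bar\theta_t-\theta_t).$$

For the second alternative in Condition A4, note that $B\le C\rho^2$ by (2). ∎

Call a sample-dependent vector $\Delta$ a *noise vector* if $E\Delta\prec1/n$ and $\max_{u\in U}|u^\top\Delta|\prec\ell(U)$, uniformly in nonrandom $U$. If $(v_1,\dots,v_J)$ is independent of $\Delta$ and $\max_j\|v_j\|\prec b$, conditioning gives

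$$\max_j|v_j^\top\Delta|\prec b\sqrt{\log(eJ)/n}. \tag{6}$$

Finite sums of noise vectors are noise vectors. So is $M\Delta$ when the matrix $M\prec1$ is independent of $\Delta$, and so is every vector that is $\prec1/n$.

**Lemma 3.** *Assume Conditions A1, A2, and A4. At each stage $t$, the following hold.*

*(a) The errors $\Delta^{(l)}=\hat\theta_t^{(l)}-\bar\theta_t$ are noise vectors.*

*(b) With $D_l=H_{t,I}^\top(\hat\psi_t^{(l)}-\bar\psi_t)$,*

$$\hat q_t-q_t=\nabla q_t^\top\Delta^{(1)}+\sum_{l=1}^mc_lD_l+r, \tag{7}$$

*where $r\prec1/n$, $c_l\prec\rho$, and $c_l$ depends only on $W,\Delta^{(0)},\dots,\Delta^{(l-1)}$. In particular, $\hat q_t-q_t\prec\delta$.*

*(c) The vector $\kappa_t=P\{X_{t-1}(\hat q_t-q_t)\}$ is a noise vector. If $v\prec1$ is independent of the data used for $\hat q_t$, then $v^\top(\kappa_t-\Gamma_t\Delta^{(1)})\prec\rho/\sqrt n$.*

*Proof.* We use backward induction, starting from $\hat q_{T+1}-q_{T+1}=0$ and $\kappa_{T+1}=0$.

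(a) In Step 2, put

$$M_l=I-\hat\Omega_t\mathbb P_{(l)}X_tX_t^\top,\qquad \xi_l=\mathbb P_{(l)}\{X_t(e_t+\hat q_{t+1}-q_{t+1})\}.$$

Unrolling the iteration gives

$$\hat\theta_t-\bar\theta_t=-M_m\cdots M_1\bar\theta_t+\sum_{l=1}^mM_m\cdots M_{l+1}\hat\Omega_t\xi_l.$$

Lemma 1 gives $M_l\prec\delta$, so the first term is $\prec1/n$. Since $P(X_te_t)=0$,

$$\xi_l=(\mathbb P_{(l)}-P)\{X_t(e_t+\hat q_{t+1}-q_{t+1})\}+\kappa_{t+1}.$$

This is a noise vector by Lemma 1(c), Lemma 2, and the induction hypothesis. The matrix multiplying $\xi_l$ is $\prec1$ and uses only folds $0,l+1,\dots,m$, so it is independent of $\xi_l$. This proves (a).

(b) Since $H_{t,I}\prec\sqrt{\max(k_t,1)}$, (6) gives $D_l\prec\rho h_t$. Put $\bar\tau=H_{t,I}^\top\bar\psi_t$. The sum in (3) equals

$$\sum_{j=0}^m\frac{g_t^{(j)}(\bar\tau+D_0)}{j!}\prod_{l=1}^j(D_l-D_0).$$

First set $D_1,\dots,D_m$ to zero. By Taylor's theorem and (2), the sum is then $g_t(\bar\tau)+r$, with $|r|\le C|D_0|^{m+1}h_t^{-m}\prec1/n$.

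Now restore $D_1,\dots,D_m$ in that order. Restoring $D_l$ adds $\tilde c_lD_l$, where

$$\tilde c_l=\sum_{j=l}^m\frac{g_t^{(j)}(\bar\tau+D_0)}{j!}(-D_0)^{j-l}\prod_{i=1}^{l-1}(D_i-D_0).$$

By (2), each summand with $j\ge2$ is $\prec\rho^{j-1}$. The summand with $j=1$ occurs only for $l=1$, and differs from $g_t'(\bar\tau)$ by at most $C|D_0|/h_t\prec\rho$. Take $c_1=\tilde c_1-g_t'(\bar\tau)$ and $c_l=\tilde c_l$ for $l\ge2$. This gives (7), and (6) then gives $\hat q_t-q_t\prec\delta$.

(c) By (7),

$$\kappa_t-\Gamma_t\Delta^{(1)}=\sum_{l=1}^mP(c_lX_{t-1}H_{t,I}^\top)(\hat\psi_t^{(l)}-\bar\psi_t)+P(X_{t-1}r).$$

The $l$th matrix is independent of $\Delta^{(l)}$, and it is $\prec\rho$ by Lemma 1(a). The last term is $\prec1/n$. Both claims follow from (6), the closure properties of noise vectors, and $\|\Gamma_t\|\le C$. ∎

### A.2. Proof of Theorem 1

By a union bound over stages, it suffices to treat stage $t$ when the true later supports are used. Write $S=S_t$. Let $L$ be the quadratic loss in Step 1, and let $\theta^o$ minimize $L$ among vectors supported on $S$. We first show that

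$$\max_{j\in S}|\theta_j^o-\theta_{tj}|+\max_{j\notin S}|\nabla_jL(\theta^o)|=o_P(\lambda). \tag{8}$$

On the event in Condition A3, define weights as follows. For $j\in S$, let $w_j$ be the corresponding coordinate of $(\mathbb P_NX_tX_t^\top)^{-1}X_t$. For $j\notin S$, let $w_j$ be the sample residual of $Z_{tj}$ regressed on $X_t$. Off that event, put $w_j=0$. The weights depend only on the $Z_t$ values in this half of the sample, and $\max_j\mathbb P_Nw_j^2\le C$.

On the event, each quantity maximized in (8) equals $|\mathbb P_N\{w_j(R_t+\hat q_{t+1}-Z_t^\top\theta_t)\}|$. Decompose

$$R_t+\hat q_{t+1}-Z_t^\top\theta_t=\varepsilon'+b+(\hat q_{t+1}-q_{t+1}),\qquad b=E(q_{t+1}-Q^*_{t+1}\mid Z_t).$$

Here $E(\varepsilon'\mid Z_t)=0$, and $\varepsilon'\prec1$ by Lemma 2. We bound the three contributions in turn.

- Symmetrizing conditionally on the design, as in Lemma 1(c), gives $\max_j|\mathbb P_N(w_j\varepsilon')|\prec\sqrt{(\log p)/n}$.
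- Cauchy–Schwarz and Lemma 2 give $\max_j|\mathbb P_N(w_jb)|\le C(\mathbb P_Nb^2)^{1/2}=O_P(B)$.
- For the third term, insert (7). The vectors $\mathbb P_N(w_j\nabla q_{t+1})$ and $\mathbb P_N(w_jc_lH_{t+1,I})$ are independent of the noise vectors they multiply. Their maximal norms over $j$ are $\prec1$, by Cauchy–Schwarz and Lemma 1(b). By (6) and $r\prec1/n$, this contribution is $\prec\sqrt{(\log p)/n}$.

This proves (8). Work from now on where Condition A3 holds and the left side of (8) is at most $\lambda/2$.

Let $F=F_{l-1}$, suppose that $|F\triangle S|\le s$, and put $v=\vartheta^{[l]}-\theta^o$. First-order optimality and $\nabla_SL(\theta^o)=0$ give

$$\begin{aligned}\mathbb P_N(Z_t^\top v)^2&\le-\nabla L(\theta^o)^\top v+\lambda\big(|\theta^o_{F^c}|_1-|\vartheta^{[l]}_{F^c}|_1\big)\\&\le\lambda|v_{F\triangle S}|_1-\tfrac\lambda2|v_{(F\cup S)^c}|_1.\end{aligned}$$

Thus Condition A3 applies with $J=F\cup S$, and $\|v\|^2\le C\lambda^2|F\triangle S|$.

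For large $n$, Condition A2 gives $|\theta_j^o|\ge2n^\eta\lambda$ on $S$. Every $j\in F_l\triangle S$ therefore has $|v_j|\ge n^\eta\lambda$, so

$$|F_l\triangle S|\le C\rho^2|F_{l-1}\triangle S|\le\rho\,|F_{l-1}\triangle S|.$$

Since $|F_0\triangle S|\le s$, we obtain $|F_m\triangle S|\le s/n<1$. ∎

### A.3. Proof of Theorem 2

Drop the subscript $t$. If $k=0$ the bias is zero, so assume $k\ge1$. Since $\int uK(u)\,du=0$,

$$g(x)-|x|=\int K(u)(hu-|x|)_+\,du. \tag{9}$$

*Condition B3.* Take conditional expectations in (9). The kernel annihilates the polynomial in (4), so Minkowski's inequality gives $B_t\le Ch^{1+\alpha}$. The bound on $k$ gives $h\le n^{-1/(2+2\alpha)-\eta/2}$. Hence $B_t=o(n^{-1/2})$.

*A Fourier bound.* Under Property I, it suffices to bound $\mathcal B=|E\{g(\tau)-|\tau|\mid\mathcal L\}|$ uniformly. It vanishes for conditional laws of the first type, so fix one of the second type.

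Let $J$ index the variables singled out in Property I. Let $\phi_j$ be their characteristic functions and $\phi$ that of $\tau$. Then $|\phi(\omega)|\le\prod_{j\in J}|\phi_j(\psi_j\omega)|$. Taylor expansion and the moment bounds give constants $c,c_0>0$ with

$$|\phi_j(z)|\le e^{-cz^2},\qquad |z|\le c_0. \tag{10}$$

For $v\ge0$, combine $(v-|x|)_+=(|x+v|+|x-v|)/2-|x|$ with

$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos\omega x}{\omega^2}\,d\omega. \tag{11}$$

Then (9) becomes

$$g(x)-|x|=\frac2\pi\int_0^\infty\frac{\cos\omega x}{\omega^2}\int K(u)(1-\cos h\omega u)\,du\,d\omega.$$

The vanishing moments of $K$ bound the inner integral by $C\min\{1,(h\omega)^{m+1}\}$. Hence

$$\mathcal B\le C\int_0^\infty|\phi(\omega)|\min\{1,(h\omega)^{m+1}\}\,\omega^{-2}\,d\omega. \tag{12}$$

The minimum-signal condition enters through $h/(d\sqrt k)\le\rho^2$, which gives

$$\int_0^\infty e^{-ckd^2\omega^2}h^{m+1}\omega^{m-1}\,d\omega\le Ch\Big(\frac h{d\sqrt k}\Big)^m\le\frac Cn. \tag{13}$$

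*Part (i) and Condition B2.* Let $b$ be a median of $\{|\psi_j|:j\in J\}$. Since $\|\psi\|\le C$, we have $b\le C/\sqrt k$. For $\omega\le c_0/b$, apply (10) to the indices with $|\psi_j|\le b$. This gives $|\phi(\omega)|\le e^{-ckd^2\omega^2}$, after decreasing $c$. By (13), these frequencies contribute at most $C/n$ to (12).

For the other frequencies, we claim that

$$\int_0^\Lambda|\phi(\omega)|\,d\omega\le C\Lambda/\sqrt k,\qquad \Lambda\ge c_0/b. \tag{14}$$

This is trivial for bounded $k$. Otherwise choose an even number $r\asymp k$ of indices in $J$ with $|\psi_j|\ge b$. For each of them, $\chi=|\phi_j|^r$ is the nonnegative characteristic function of some variable $Y$. The function $w(z)=(1-|z|/c_0)_+$ has a nonnegative Fourier transform $\hat w$. So, for every $z_0$,

$$\int\chi(z)w(z-z_0)\,dz=E\{e^{iz_0Y}\hat w(Y)\}\le E\hat w(Y)=\int\chi w\le C/\sqrt r,$$

where the last step uses (10). The integral of $\chi$ over any interval of length $c_0$ is therefore at most $C/\sqrt r$. Since $|\psi_j|\Lambda\ge c_0$, it follows that $\int_0^\Lambda|\phi_j(\psi_j\omega)|^r\,d\omega\le C\Lambda/\sqrt r$. Hölder's inequality over the $r$ indices proves (14).

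Now sum over the intervals $[\Lambda_i,2\Lambda_i]$, where $\Lambda_i=2^ic_0/b$. Their contribution to (12) is at most

$$\frac C{\sqrt k}\sum_{i\ge0}\min(\Lambda_i^{-1},h^2\Lambda_i)\le\frac{C\min(b,h)}{\sqrt k}\le C\min(k^{-1},n^{\eta-1/2}).$$

This proves (i), and also (ii) under Condition B2.

*Condition B1.* Let $\xi$ be one of the variables indexed by $J$, centered. For each $z$, we have $|\phi_j(z)|=E\cos(z\xi-x_0)$ for some $x_0$. By Chebyshev's inequality, a fixed bounded interval carries at least half the mass of $\xi$. Within that interval, the set $\{x:1-\cos(zx-x_0)\le\epsilon\}$ has Lebesgue measure $O(\sqrt\epsilon)$, uniformly in $x_0$ and $|z|\ge c_0$. The density bound then gives $1-|\phi_j(z)|\ge\epsilon/4$ for $|z|\ge c_0$, with a small fixed $\epsilon$.

Together with (10), this yields $|\phi(\omega)|\le\exp\{-ck\min(1,d^2\omega^2)\}$. By (12) and (13),

$$\mathcal B\le C/n+Che^{-ck},$$

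which is $O(1/n)$ if $k\ge\log^2n$.

If $k<\log^2n$, use instead that $\tau$ has conditional density at most $C/d$. The function $g(x)-|x|$ is $O(h)$ and supported on $[-2h,2h]$. Hence $\mathcal B\le Ch^2/d\le Ck\rho/\sqrt n=o(n^{-1/2})$. ∎

### A.4. Proof of Theorem 3

Lemma 3(a), (6), and (2) give $g_t'(H_{t,I}^\top\tilde\psi_t)-g_t'(H_{t,I}^\top\bar\psi_t)\prec\rho$. Hence $\hat\Gamma_t-\Gamma_t\prec\rho$ by Lemma 1(b). Since $\|a_t\|\le C$, Lemma 1(d) and forward induction give $\hat a_t-a_t\prec\rho$.

Write $\Delta_t=\hat\theta_t^{(1)}-\bar\theta_t$. Using $P(X_te_t)=0$,

$$\begin{aligned}P\hat f-\bar V&=\sum_{t=1}^T\big(\hat a_{t-1}^\top\kappa_t-\hat a_t^\top\Sigma_t\Delta_t\big)\\&=\sum_{t=1}^T\Big\{\hat a_{t-1}^\top(\kappa_t-\Gamma_t\Delta_t)+(\Gamma_t^\top\hat a_{t-1}-\Sigma_t\hat a_t)^\top\Delta_t\Big\}.\end{aligned}$$

The vectors $\hat a_t$ are independent of the data used for $\hat q_1,\dots,\hat q_T$. Also $\Gamma_t^\top\hat a_{t-1}-\Sigma_t\hat a_t\prec\rho$, because $\Gamma_t^\top a_{t-1}=\Sigma_ta_t$. Lemma 3(c) and (6) therefore give

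$$P\hat f-\bar V\prec\rho/\sqrt n. \tag{15}$$

Next,

$$\hat f-f=(\hat q_1-q_1)+\sum_t(\hat a_t-a_t)^\top X_te_t+\sum_t\hat a_t^\top X_t(\hat q_{t+1}-q_{t+1}-X_t^\top\Delta_t).$$

Here $e_t\prec1$, while $\hat q_t-q_t\prec\delta$ and $X_t^\top\Delta_t\prec\delta$. Applying Lemma 1(a) with the squares of these factors as weights gives

$$P(\hat f-f)^2\prec\rho^2. \tag{16}$$

Since $Pf=\bar V$, on each evaluation half we have

$$\mathbb P_N\hat f-\bar V=(\mathbb P_N-P)f+(\mathbb P_N-P)(\hat f-f)+(P\hat f-\bar V).$$

By (15), (16), and the conditional Chebyshev inequality, the last two terms are $O_P(n^{-1/2-\eta/2})$. Averaging over the halves proves the expansion.

It remains to control the moments of $f$. We have $(a_t^\top X_te_t)^4\le C(a_t^\top X_t)^2\|X_t\|^2e_t^4$ and $|q_1|\le|H_{1,M}^\top\bar\beta_1|+C|H_{1,I}^\top\bar\psi_1|$, with $\|\bar\theta_1\|\le C$. Lemma 1(a) gives $Pf^2\prec1$ and $Pf^4\prec s$, so $Pf^4/n\to0$.

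When $\sigma_n\ge1/C$, Lyapunov's theorem gives the normal limit. Chebyshev's inequality shows that the sample variance of $f$, divided by $\sigma_n^2$, tends to one in probability. By (16), replacing $f$ by $\hat f$ changes the sample standard deviation by $o_P(1)$. ∎

### A.5. Proof of Theorem 4

In every case, Theorem 2 gives $B\le Cn^{\eta-1/2}$. Thus $\sqrt sB\le C\rho^2$, so Condition A4 holds. Also $B=o(\lambda)$, because $p\ge n$. Theorems 1 and 3 and Lemma 2 now give

$$\hat V-V=(\mathbb P_n-P)f+O(B)+o_P(n^{-1/2}).$$

Since $Pf^2\prec1$, this proves (iii).

Under the assumptions of (i), $B=o(n^{-1/2})$, and the normal limit follows from Theorem 3. Lemma 2 gives $e_t-\varepsilon_t\prec\rho^2$. By Lemma 1(a) and the conditional variance bound in Condition A1,

$$\|a_t^\top X_te_t\|_2\le\|a_t^\top X_t\varepsilon_t\|_2+o(1)\le C.$$

Also $\|q_1\|_2\le C$, so $\sigma_n=O(1)$.

For (ii), mark the oracle quantities by a superscript 0, and put $\bar\tau_t=H_{t,I}^\top\bar\psi_t$. Since $B=o(n^{-1/2})$, we have $\bar\tau_t-\tau_t\prec\rho h_t$. The shape of $g_t$ gives

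$$|g_t'(\bar\tau_t)-\operatorname{sgn}(\tau_t)|\le C\,1\{0<|\tau_t|\le3h_t\}+C\,1\{|\bar\tau_t-\tau_t|>h_t\}.$$

The second indicator is at most $(|\bar\tau_t-\tau_t|/h_t)^m\prec1/n$. Use the additional assumption for the first indicator and Lemma 1(a) for the second. Then

$$\|\Gamma_t-\Gamma_t^0\|\le C\sup_{\|u\|=1}\big\|u^\top X_{t-1}\{g_t'(\bar\tau_t)-\operatorname{sgn}(\tau_t)\}\big\|_2\to0.$$

Hence $\|a_t-a_t^0\|\to0$. Together with $q_1-Q_1^*\prec\rho^2$, $e_t-\varepsilon_t\prec\rho^2$, and Condition A1, this gives $\|f-f^0\|_2\to0$. ∎

### A.6. Proof of Theorem 5

*The family.* Let $M$ be the largest power of two not exceeding $n^\nu$. Choose $\zeta>0$ such that

$$\zeta<\frac{1-\nu}2,\qquad \frac{\alpha+2\zeta}{1+\alpha}<\nu.$$

Define $\gamma$ by $\gamma^{1+\alpha}=n^{\zeta-1/2}$, and put $J=\lfloor M\gamma^\alpha/2\rfloor$. Then $n\gamma^2/M$ tends to zero polynomially, and $\gamma^{1+\alpha}=o(M^{-1/2})$. Moreover $J\to\infty$, since $M\gamma^\alpha=Mn^{\zeta-1/2}/\gamma\ge\sqrt M$ for large $n$.

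Let $x_1,\dots,x_M$ be the rows of the Sylvester–Hadamard matrix, whose first row and first column consist of ones. Let $H_1$ be uniform on these rows. Its nonconstant coordinates are pairwise independent random signs. Let the treatments be independent random signs. At stages $t\ge2$, take $H_t=1$ and $R_t=0$. At stage 1, take $R_1=A_1H_1^\top\psi+\varepsilon$, with independent standard normal $\varepsilon$ and

$$\psi=M^{-1/2}x_1+M^{-1}\sum_{j=2}^{J+1}v_jx_j,\qquad v_j\in\{0,\pm\gamma,\dots,\pm r\gamma\}.$$

Here $r$ is a fixed integer with $M(n\gamma^2/M)^r\to0$. These laws form $\mathcal P_n$.

*The conditions.* We have $PZ_1Z_1^\top=I$ and $\|\psi\|^2=1+o(1)$, so Condition A1 holds. Lemma 1(b), applied to the tame vectors $Z_t$, gives Condition A3. Every coordinate of $\psi$ equals $M^{-1/2}+O(\gamma^{1+\alpha})$. Since $\nu<1-6\eta$, Condition A2 holds with $\lambda=n^\eta\sqrt{(\log n)/n}$.

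The treatment effect equals $\sqrt M$ at $x_1$, equals $v_j$ at $x_j$ for $2\le j\le J+1$, and vanishes elsewhere. Thus $\Pr(0<|\tau_1|\le u)$ is zero for $u<\gamma$ and is at most $J/M\le u^\alpha$ for $\gamma\le u\le1$. This gives (4). Finally, $\sigma_n^2\ge\operatorname{var}\{g_1(\tau_1)\}\ge1-o(1)$.

*Two priors.* Let $\pi_0$ give mass $2^{1-2r}\binom{2r}{r+i}$ to $i\gamma$ for even $i$ with $|i|\le r$. Define $\pi_1$ in the same way using odd $i$. Draw the $v_j$ independently from one of these priors.

Condition on the covariates and treatments, and let $N_j$ count the observations with $H_1=x_j$. Their information about $v_j$ is carried by one $N(\sqrt{N_j}\,v_j,1)$ variable. Up to sign and the factor $2^{1-2r}$, the difference between its two mixture densities is the $2r$th finite difference of the normal density, with step $\sqrt{N_j}\,\gamma$. Its $L^1$ norm is therefore at most $C(N_j\gamma^2)^r$.

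Since $EN_j^r\le C(n/M)^r$, the total variation distance between the two mixtures for the whole sample is at most $CM(n\gamma^2/M)^r\to0$.

*Separation.* The optimal value is $V=M^{-1/2}+M^{-1}\sum_j|v_j|$. The identity

$$\sum_{i=-r}^r(-1)^i\binom{2r}{r+i}\cos(i\omega)=\{2\sin(\omega/2)\}^{2r}$$

and (11) give

$$E_{\pi_1}|v|-E_{\pi_0}|v|=\frac{4\gamma}\pi\int_0^\infty\frac{\sin^{2r}(\omega/2)}{\omega^2}\,d\omega=c_r\gamma,\qquad c_r>0.$$

The prior means of $V$ thus differ by $G=c_r\gamma J/M\asymp n^{\zeta-1/2}$. Its prior standard deviations are at most $r\gamma\sqrt J/M=o(G)$.

Under each mixture, $\mathcal I_n$ meets the $G/4$-neighborhood of the corresponding prior mean with probability at least $1-a-o(1)$. By the total variation bound, it meets both neighborhoods under the first mixture with probability at least $1-2a-o(1)$. On that event its length is at least $G/2$, which proves the theorem. ∎
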